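\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Phib}{\overline{\Phi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pit}{\widetilde{\Pi}_{\rho}}
\newcommand{\Pih}{\widehat{\Pi}_{\rho}}
\newcommand{\Pir}{\Pi_{\rho}}
\begin{document}

\begin{center}
{\Large\textbf{Large deviations of proportional hazard premium estimates under random censoring}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\smallskip

\noindent How likely is it that a premium computed from censored claims is grossly wrong? For heavy-tailed risks, we find the exact asymptotics of the probability that the Kaplan--Meier estimate overshoots the proportional hazard premium. For a fixed error, it decays like a power of the sample size whose exponent does not depend on the censoring. For light-tailed risks, censoring changes the order of magnitude: with standard exponential losses and censoring, the Kaplan--Meier mean has large deviations at speed $n^{1/3}$ instead of $n$, and we compute the rate. We also prove a large deviation principle for the extreme value estimator of Soltane, Meraghni and Necir.

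\section{\textbf{Introduction}}\label{sec1}

\noindent Consider independent and identically distributed (iid) losses $X_1,\dots,X_n$ with cumulative distribution function (cdf) $F$ and, independently of them, iid censoring levels $Y_1,\dots,Y_n$ with cdf $G$. Both cdf's are continuous, with unbounded supports in $[0,\infty)$. The data are $Z_i:=\min(X_i,Y_i)$ and $\delta_i:=\ind\{X_i\le Y_i\}$. A bar denotes a survival function, so the cdf $H$ of the $Z_i$ satisfies $\Hb=\Fb\,\Gb$. We rank the observations from the top, $Z_{(1)}>\dots>Z_{(n)}$, and write $\delta_{(j)}$ for the indicator attached to $Z_{(j)}$. The estimator of \cite{KM58} is
\[
\Fb_n(t):=\prod_{j:\,Z_{(j)}\le t}\Big(1-\frac{\delta_{(j)}}{j}\Big)\ \text{ for }t<Z_{(1)},\qquad \Fb_n(t):=0\ \text{ for }t\ge Z_{(1)}.
\]

\noindent An excess-of-loss reinsurer pays what exceeds a retention level $R\ge0$. For a risk aversion index $\rho\ge1$, the proportional hazard premium of this cover \citep{Wang96} and its plug-in estimator are
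\[
\Pir(R):=\int_R^\infty\Fb(t)^{1/\rho}dt\quad\text{and}\quad\Pit(R):=\int_R^\infty\Fb_n(t)^{1/\rho}dt.
\]
For $\rho=1$ and $R=0$, the latter is the Kaplan--Meier mean studied by \cite{Gill83}. Large claims are usually modelled by regularly varying tails,
\begin{equation}\label{RV}
\Fb\in\mathcal{RV}_{-1/\gamma_1}\ \text{ and }\ \Gb\in\mathcal{RV}_{-1/\gamma_2},\quad\text{with }0<\gamma_1<1/\rho\text{ and }\gamma_2>0.
\end{equation}
In this case we put
\[
p:=\frac{\gamma_2}{\gamma_1+\gamma_2},\qquad\gamma:=p\gamma_1,\qquad\beta:=\frac1{\rho\gamma_1}>1.
\]
Then $\Hb\in\mathcal{RV}_{-1/\gamma}$, and $p$ is the limiting share of uncensored values among the large observations. Karamata's theorem gives
\begin{equation}\label{Kar}
\Pir(R)\sim R\,\Fb(R)^{1/\rho}/(\beta-1),\quad\text{as }R\to\infty.
\end{equation}
\cite{SMN16} combined (\ref{Kar}) with the censored Hill estimator of \cite{BGDF07} and \cite{EFG08}. With $\widehat\gamma:=k^{-1}\sum_{j\le k}\log(Z_{(j)}/Z_{(k+1)})$, $\widehat p:=k^{-1}\sum_{j\le k}\delta_{(j)}$ and $\widehat\beta:=\widehat p/(\rho\widehat\gamma)$, their estimator is
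\[
\Pih(R):=\frac{R}{\widehat\beta-1}\Big(\frac{Z_{(k+1)}}{R}\Big)^{\widehat\beta}\,\Fb_n(Z_{(k+1)})^{1/\rho}.
\]

\noindent The theory of such statistics is mostly concerned with errors of typical size; see also \cite{Stute95}, \cite{BR23} and \cite{GGQ24}. It does not say how often a premium is wrong by, say, a factor of two. The question is not academic: in the simulations of \cite{SMN16}, the root mean squared error is sometimes twenty times the premium. We therefore ask how probable a gross error is, and how this probability depends on the censoring.\smallskip

\noindent Large and moderate deviations of $\Fb_n$ on a fixed bounded interval were obtained by \cite{Din93} and \cite{GZ11}, and \cite{CP26} give concentration bounds at a fixed horizon. The inequality of \cite{BLM99} holds on the whole half-line, but it weights the error by $\Gb$. None of these results controls an integral that extends to the largest observation, and this is where gross errors turn out to arise. For complete heavy-tailed data, the tail of the sample mean is a Gaussian term plus the contribution of one big jump \citep{Nag79,DDS08}, and \cite{CB25} treat summands capped at a deterministic level. Large deviations of Hill's estimator for complete data are studied by \cite{Cheng92} and \cite{GPZ26}. We know of no counterpart of these results under random censoring.\smallskip

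\noindent What censoring changes is the weight of the largest observation. Instead of $1/n$, it is a random product of order roughly $n^{-p}$. For heavy tails, this larger weight and the thinner tail of the observed claims offset each other exactly in the exponent. For light tails, the weight makes a large deviation of its own.\smallskip

\noindent Section \ref{sec2} contains the results and Section \ref{sec3} works them out in three models. The proofs are given in Section \ref{sec4}. They rest on estimates for the product-limit estimator that are established in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent Let $\Lambda:=-\log\Fb$ and $\Lambda_H:=-\log\Hb$, and let $\Phi$ be the standard normal cdf. For $0<m<n$, let $h_m:=H^{\leftarrow}(1-m/n)$, so that $n\Hb(h_m)=m$. Limits are taken as $n\to\infty$ unless stated otherwise. Define
\[
w_n:=\Fb(h_1)^{1/\rho},\qquad b_n:=h_1w_n,\qquad
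\sigma_n^2:=\int_0^{h_1}\frac{\{\Pir(t\vee R)-\Pir(h_1)\}^2}{\rho^2\,n\Hb(t)}\,d\Lambda(t),
\]
and
\begin{equation}\label{K}
K:=\prod_{j=2}^\infty\frac{1-p+p(1-1/j)^{\beta/p}}{(1-1/j)^{\beta}}.
\end{equation}
Each factor is $1+O(j^{-2})$ and exceeds $1$ by the arithmetic-geometric mean inequality, so $1<K<\infty$.

\begin{theorem}\label{T1}
Assume (\ref{RV}). Let $R=R_n\in[0,h_1)$ be arbitrary and let $x=x_n$ satisfy $x/b_n\to\infty$. Then
\[
\PP\big(\Pit(R)-\Pir(R)>x\big)\sim\Phib(x/\sigma_n)+K\,n\Hb(x/w_n).
\]
\end{theorem}

\noindent The theorem needs no second-order condition, no lower bound on $p$ and no finite asymptotic variance. For complete data and $\rho=1$, one has formally $K=1$ and $w_n=1/n$, and the right-hand side takes Nagaev's form.

\begin{corollary}\label{C1}
Assume (\ref{RV}). For fixed $R\ge0$ and $x>0$,
\[
\PP\big(\Pit(R)-\Pir(R)>x\big)\sim K\,n\Hb(x/w_n)=n^{1-1/(\rho\gamma_1)+o(1)}.
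\]
More generally, if $R=R_n$ is such that $m:=n\Hb(R)\to\infty$, then for every $\eps>0$,
\[
\PP\big(\Pit(R)-\Pir(R)>\eps\,\Pir(R)\big)=m^{1-1/(\rho\gamma_1)+o(1)}.
\]
Both relations also hold for the absolute error.
\end{corollary}

\noindent The exponent does not involve $\gamma_2$. By contrast, the scale $b_n=n^{-p(1/\rho-\gamma_1)+o(1)}$ tends to zero arbitrarily slowly on the power scale when $p$ is small.\smallskip

\noindent For the next two theorems, we assume that some version of the conditional probability of being uncensored satisfies
\begin{equation}\label{P}
p(t):=\PP(\delta_1=1\mid Z_1=t)\to p\in(0,1),\quad\text{as }t\to\infty.
\end{equation}
This is a standard condition \citep{EFG08}. It holds when the hazard rates of $F$ and $G$ are asymptotically proportional, and under (\ref{RV}) the two meanings of $p$ agree. We first consider tails that are lighter than any power:
\begin{equation}\label{light}
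\Lambda_H\in\mathcal{RV}_\tau\text{ for some }\tau\ge0,\quad\text{and}\quad\Lambda_H(t)/\log t\to\infty\text{ as }t\to\infty.
\end{equation}
For large $n$, let $u_n$ be a solution of the first equation in
\begin{equation}\label{speed}
n\Hb(u_n)=\Lambda_H\big(\Fb(u_n)^{-1/\rho}\big)=:v_n.
\end{equation}
The two sides are continuous and monotone in opposite directions, so $u_n$ exists and $v_n$ is unique. Put $\nu:=\tau p/\rho$ and
\begin{equation}\label{kappa}
\kappa_p:=p\,\exp\Big\{\int_0^\infty\frac{(1-p)e^{-z}\log z}{(1-p+pe^{-z})^2}\,dz\Big\}.
\end{equation}

\begin{theorem}\label{T2}
Assume (\ref{P}) and (\ref{light}). Then $v_n=n^{\nu/(1+\nu)+o(1)}$ and, for fixed $R\ge0$ and $x>0$,
\[
\frac1{v_n}\log\PP\big(\Pit(R)-\Pir(R)>x\big)\to-I(x),
\]
where $I(x):=1$ if $\tau=0$, and
\[
I(x):=(1+\nu)\Big(\frac{\kappa_p}{\nu}\Big)^{\nu/(1+\nu)}x^{\tau/(1+\nu)}\quad\text{if }\tau>0.
\]
Moreover, $v_n^{-1}\log\PP\big(\Pit(R)-\Pir(R)<-x\big)\to-\infty$.
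\end{theorem}

\noindent We now return to heavy tails and turn to $\Pih(R)$. Since this estimator has a pole at $\widehat\beta=1$, we let it take values in the one-point compactification $\mathbb R\cup\{\infty\}$. Define
\[
f(z):=\log(1-p+pe^{-z}),\qquad\Psi(\theta):=\int_1^\infty\Big\{f\Big(\frac\theta u\Big)+\frac{p\theta}u\Big\}du,
\]
and let $\Psi^*(\omega):=\sup_{\theta\in\mathbb R}\{\theta\omega-\Psi(\theta)\}$. Let also
\[
\chi(g):=g-1-\log g,\qquad\mathcal D(q):=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
\]
On $\mathcal X:=(0,\infty)^2\times[0,1]\times\mathbb R$, consider the map
\[
\Theta(g,u,q,\omega):=\frac{\beta-1}{b-1}\,u^{-\gamma b}e^{\omega/\rho},\quad\text{where }b:=\frac{\beta q}{pg}.
\]

\begin{theorem}\label{T3}
Assume (\ref{RV}) and (\ref{P}). Let $k\to\infty$, $k/n\to0$ and $R/h_k\to1$. Then $\Pih(R)/\Pir(R)$ satisfies the large deviation principle in $\mathbb R\cup\{\infty\}$, with speed $k$ and rate function
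\[
\mathcal I(z):=\inf\big\{\chi(g)+\chi(u)+\mathcal D(q)+\Psi^*(\omega):\ \Theta(g,u,q,\omega)=z\big\}.
\]
In particular, for every $\eps>0$ there is $c>0$ such that, for all large $n$,
\begin{equation}\label{expo}
\PP\big(|\Pih(R)-\Pir(R)|>\eps\,\Pir(R)\big)\le e^{-ck}.
\end{equation}
On the other hand, for every $x>1$,
\begin{equation}\label{pole}
\liminf\frac1k\log\PP\big(\Pih(R)>x\,\Pir(R)\big)\ge-\min_{0<q\le1}\{\chi(\beta q/p)+\mathcal D(q)\}.
\end{equation}
\end{theorem}

\noindent Thus, at the retention levels considered by \cite{SMN16}, extrapolation reduces the probability of a given relative error from $k^{1-\beta+o(1)}$ to an exponential in $k$. However, by (\ref{pole}), the exponential rate stays bounded no matter how large the error is.

\section{\textbf{Examples}}\label{sec3}

\noindent\textbf{Burr model.} Let $\Fb(t)=(1+t^{\eta/\gamma_1})^{-1/\eta}$ and $\Gb(t)=(1+t^{\eta/\gamma_2})^{-1/\eta}$ with $\eta>0$, and fix $R$. Then $h_1\sim n^\gamma$ and $w_n\sim n^{-p/\rho}$. Whenever $n^{\gamma(\beta-1)}x\to\infty$, Theorem \ref{T1} gives
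\[
\PP\big(\Pit(R)-\Pir(R)>x\big)\sim\Phib(x/\sigma_n)+K\,n^{1-\beta}x^{-1/\gamma}.
\]
For instance, take $\gamma_1=0.25$ and $\rho=1$. For $p=0.4$, $0.6$ and $0.8$, the scale $b_n$ is of order $n^{-0.30}$, $n^{-0.45}$ and $n^{-0.60}$. In all three cases, a fixed error has probability of order $n^{-3}$.

If $\gamma(\beta-1)>1/2$, then $n\sigma_n^2$ has a finite positive limit. At $x=\sigma_n\sqrt{c\log n}$, the Gaussian term then dominates for $c<2(\beta-1)-1/\gamma$, and the other term dominates for $c>2(\beta-1)-1/\gamma$.\smallskip

\noindent\textbf{Lognormal model.} Let $\log X_1$ and $\log Y_1$ be normal with variances $s_1^2$ and $s_2^2$. Then (\ref{P}) and (\ref{light}) hold with $p=s_2^2/(s_1^2+s_2^2)$ and $\tau=0$, and $\Lambda_H(t)\sim(\log t)^2/(2ps_1^2)$. Theorem \ref{T2} gives
\[
\log\PP\big(\Pit(R)-\Pir(R)>x\big)\sim-\frac{p\,(\log n)^2}{2\rho^2s_1^2}.
\]
Here the censoring affects the constant but not the speed.\smallskip

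\noindent\textbf{Exponential model.} Let both distributions be exponential and let $\rho=1$. Without censoring, Cram\'er's theorem gives the speed $n$. With any positive censoring rate, the speed is of order $n^{p/(1+p)}$, which is below $\sqrt n$. If both rates equal $1$, then $p=1/2$ and $v_n=(4n)^{1/3}$. Differentiating the identity
\[
\int_0^\infty\frac{z^se^{-z}}{(1+e^{-z})^2}dz=\Gamma(s+1)(1-2^{1-s})\zeta(s)
\]
at $s=0$ gives $\kappa_{1/2}=\pi e^{-\gamma_E}/4$, where $\gamma_E$ is Euler's constant. Hence the Kaplan--Meier mean satisfies
\[
\log\PP\big(\widetilde\Pi_1(0)>1+x\big)\sim-3\Big(\frac{\pi e^{-\gamma_E}}4\,x^2n\Big)^{1/3}.
\]

\section{\textbf{Proofs}}\label{sec4}

\noindent We begin with some notation. The letters $c$ and $C$ stand for positive constants that do not depend on $n$ and may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm. For Potter's bounds and Karamata's theorem, see \citet[Appendix B]{deHF06}. Put
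\[
N(t):=\#\{i:Z_i>t\},\quad y(t):=n\Hb(t),\quad M(t):=\frac{\Fb_n(t)}{\Fb(t)},\quad W_j:=\Fb_n(Z_{(j+1)}).
\]
Because $\Lambda_H-\Lambda$ is nondecreasing, we have, for $u\le t$ and $r\ge1$,
\begin{equation}\label{basic}
1\le\frac{\Fb(u)}{\Fb(t)}\le\frac{y(u)}{y(t)}\quad\text{and}\quad\int_0^t\frac{d\Lambda}{y^r}\le\frac1{y(t)^r}.
\end{equation}
Let $\mathcal F_t$ be generated by the variables $\ind\{Z_i\le u\}$ and $\delta_i\ind\{Z_i\le u\}$, for $u\le t$ and $i\le n$. The processes $\mathcal M_i(t):=\delta_i\ind\{Z_i\le t\}-\Lambda(Z_i\wedge t)$ are iid martingales, and their sum $\mathcal M$ has predictable variation $\int_0^tN(u-)d\Lambda(u)$ \citep[Chapter 7]{SW86}. Set
\[
\mathcal L_i(t):=\int_0^t\frac{d\mathcal M_i}{y},\qquad\mathcal L:=\sum_{i=1}^n\mathcal L_i.
\]
By (\ref{basic}), $\mathcal L_i(t)$ is the difference of two numbers in $[0,1/y(t)]$. Hence
\begin{equation}\label{Lb}
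|\mathcal L_i(t)|\le\frac1{y(t)}\quad\text{and}\quad\EE\mathcal L(t)^2=\int_0^t\frac{d\Lambda}y\le\frac1{y(t)}.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Write $h:=h_1$. We decompose the error as $\Pit(R)-\Pir(R)=T+D+B$, where
\begin{align*}
T&:=-\frac1\rho\int_R^h\Fb(t)^{1/\rho}\mathcal L(t)\,dt,\qquad B:=\int_h^\infty\Fb_n(t)^{1/\rho}dt,\\
D&:=\int_R^h\Fb(t)^{1/\rho}\Big\{M(t)^{1/\rho}-1+\frac{\mathcal L(t)}\rho\Big\}dt-\Pir(h).
\end{align*}
The variable $A:=T+D$ is $\mathcal F_h$-measurable, and $B\ge0$. For $t\le h$ we have $y(t)\ge1$, so (\ref{basic}) gives $\Fb(t)^{1/\rho}\le w_ny(t)$. Therefore
\[
\int_R^h\frac{\Fb(t)^{1/\rho}}{y(t)}\,dt\le b_n.
\]
This bound has two consequences. First, by (\ref{Lb}), $T$ is a sum of $n$ iid centred variables bounded by $b_n$. Its variance is $\sigma_n^2$, because Fubini's theorem gives
\[
T=-\frac1\rho\int_0^h\{\Pir(u\vee R)-\Pir(h)\}\frac{d\mathcal M(u)}{y(u)}.
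\]
Second, by Proposition \ref{P2}(iii), Minkowski's inequality and (\ref{Kar}),
\begin{equation}\label{D}
\|D\|_q\le C_qb_n\quad\text{for every }q\ge2.
\end{equation}
Put $\lambda:=x/b_n\to\infty$, $z:=x/\sigma_n$, $d:=b_n\sqrt\lambda$ and $J(t):=n\Hb(t/w_n)$. Note that $J(x)=\Hb(\lambda h)/\Hb(h)$. By Potter's bounds and regular variation, for fixed $\theta>0$,
\begin{equation}\label{J}
J(x)=\lambda^{-1/\gamma+o(1)},\quad J(d)=\lambda^{-1/(2\gamma)+o(1)},\quad J(\theta x)\sim\theta^{-1/\gamma}J(x).
\end{equation}
Taking $q>2/\gamma$ in (\ref{D}), we obtain
\begin{equation}\label{Dd}
\PP(|D|>d)=o(J(x)).
\end{equation}
By passing to subsequences, it suffices to treat three cases. In the last two, we fix $0<\eps<1/6$.\smallskip

\noindent\emph{Case 1: $z$ is bounded.} Then $\sigma_n/b_n\to\infty$, so $T/\sigma_n$ is asymptotically standard normal by Lindeberg's theorem. By (\ref{D}) and Proposition \ref{P3}(ii), $(D+B)/\sigma_n\to0$ in probability. Hence $\PP(A+B>x)=\Phib(z)+o(1)$. This is the assertion, since $\Phib(z)$ is bounded away from zero and $J(x)\to0$.\smallskip

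\noindent\emph{Case 2: $z\ge\log\lambda$.} Then $\Phib(z)=o(J(x))$. Bernstein's inequality gives
\[
\PP(|T|>\eps x/2)\le2\exp\{-c\min(z^2,\lambda)\}=o(J(x)).
\]
Together with (\ref{Dd}), this yields
\begin{equation}\label{Asmall}
\PP(|A|>\eps x)=o(J(x)).
\end{equation}
Up to $o(J(x))$, the probability $\PP(A+B>x)$ therefore lies between the two numbers $\PP(B>(1\pm\eps)x)$. We apply Proposition \ref{P3}(ii) and (\ref{J}), and let $\eps\downarrow0$.\smallskip

\noindent\emph{Case 3: $z\to\infty$ and $z\le\log\lambda$.} Here $z^3b_n/\sigma_n=z^4/\lambda\to0$ and $zd/\sigma_n=z^2/\sqrt\lambda\to0$. By Proposition \ref{P1}(ii), $\PP(T>\theta x\pm2d)\sim\Phib(\theta z)$ for each fixed $\theta>0$. In view of (\ref{Dd}),
\begin{equation}\label{Agauss}
\PP(A>x')=(1+o(1))\Phib(\theta z)+o(J(x))\quad\text{whenever }|x'-\theta x|\le d.
\end{equation}
We also have $\PP(|A|>\eps x)\to0$ by Chebyshev's inequality. Let $\Upsilon$ be the variable of Proposition \ref{P3}(i). Conditioning on $\mathcal F_h$ and using the Cauchy--Schwarz inequality, we get
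\begin{equation}\label{both}
\PP(|A|>\eps x,\ B>\eps x)\le J(\eps x)\,\EE\big[\Upsilon\ind\{|A|>\eps x\}\big]=o(J(x)).
\end{equation}
Next, put $\pi_n:=\Phib(z)+J(x)$, which tends to zero. Since $\log\Phib(z)\sim-z^2/2$ and $(1-\eps)^2>1-2\eps$, relation (\ref{Agauss}) gives $\PP(A>(1-\eps)x)\le2\pi_n^{1-2\eps}$ for large $n$. By conditioning, H\"older's inequality and (\ref{J}),
\begin{align}
\PP(A>(1-\eps)x,\ B>d)&\le J(d)\,\|\Upsilon\|_{1/\eps}\,\PP(A>(1-\eps)x)^{1-\eps}\nonumber\\
&\le CJ(d)\,\pi_n^{1-3\eps}\le C\pi_nJ(d)J(x)^{-3\eps}=o(\pi_n).\label{mixed}
\end{align}
The event $\{A+B>x\}$ is contained in the union of $\{A>x-d\}$, $\{B>(1-\eps)x\}$ and the events in (\ref{both}) and (\ref{mixed}). It contains the two disjoint events $\{A>x\}$ and $\{|A|\le\eps x,\ B>(1+\eps)x\}$. By (\ref{Agauss})--(\ref{mixed}) and Proposition \ref{P3}(ii), its probability lies between the two quantities
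\[
\Phib(z)+(1\pm\eps)^{-1/\gamma}KJ(x)+o(\pi_n).
\]
Letting $\eps\downarrow0$ completes the proof.\hfill$\Box$

\subsection{Proof of Corollary \ref{C1}}

Take $x=\eps\,\Pir(R)$; the case of fixed $R$ and $x$ is included. The functions $\Pir$ and $\Hb$ are positive and continuous on $[0,\infty)$, and regularly varying with indices $1-\beta$ and $-1/\gamma$. Since $m=\Hb(R)/\Hb(h_1)\to\infty$, Potter's bounds and (\ref{Kar}) give
\[
\lambda=x/b_n=m^{\gamma(\beta-1)+o(1)}.
\]
Fix $0<\eta<\min\{1/2,\gamma(\beta-1)\}$. By Minkowski's inequality, (\ref{Lb}) and Karamata's theorem,
\[
\sigma_n\le\int_R^{h_1}\Fb(t)^{1/\rho}y(t)^{-1/2}dt\le\int_R^\infty\Fb(t)^{1/\rho}y(t)^{-\eta}dt\le Cm^{-\eta}\Pir(R).
\]
Hence $z\ge cm^\eta$, and we are in Case 2 above. The probability is thus equivalent to $KJ(x)$, which is $m^{1-\beta+o(1)}$ by (\ref{J}). An error below $-x$ forces $A<-x$, and this has probability $o(J(x))$ by (\ref{Asmall}).\hfill$\Box$

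\subsection{Proof of Theorem \ref{T2}}

Write $v:=v_n$ and $a_n:=\Fb(u_n)^{-1/\rho}$. By (\ref{basic}), we also have $a_n=\Fb(h_v)^{-1/\rho}$. Since $d\Lambda=p(\cdot)\,d\Lambda_H$, condition (\ref{P}) gives $\Lambda\sim p\Lambda_H$ at infinity. In particular, $\Fb$ decreases faster than any power and $\Pir(0)<\infty$.

Equation (\ref{speed}) forces $u_n\to\infty$. Hence $v/n\to0$, $a_n\to\infty$ and
\[
\log a_n\sim(p/\rho)\log(n/v),\qquad\log v=\log\Lambda_H(a_n)=(\tau+o(1))\log a_n.
\]
It follows that $v=n^{\nu/(1+\nu)+o(1)}$ and that $\log a_n$ is of exact order $\log n$. By (\ref{light}), $\log n=o(v)$. We have $\PP(Z_{(1)}>t)\ge\Hb(t)$, $\PP(Z_{(r)}>t)\le(n\Hb(t))^r$ and $\Lambda_H(sa_n)\sim s^\tau v$. So, for fixed $s>0$ and $r\ge1$,
\begin{equation}\label{max}
\frac1v\log\PP(Z_{(1)}>sa_n)\to-s^\tau,\qquad\limsup\frac1v\log\PP(Z_{(r)}>sa_n)\le-rs^\tau.
\end{equation}

Let $Q$ be one of the variables $Q_r^\pm$ of Proposition \ref{P4}, with $r$ fixed. We claim that
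\begin{equation}\label{prod}
\frac1v\log\PP\big(Q^{1/\rho}Z_{(1)}>xa_n\big)\to-\inf_{s>0}\big\{\kappa_ps^{\rho/p}+(x/s)^\tau\big\}=-I(x).
\end{equation}
The value of the infimum is found by differentiation. The variable $Q$ is independent of $Z_{(1)}$, and Proposition \ref{P4}(ii) gives $v^{-1}\log\PP(Q^{1/\rho}>s)\to-\kappa_ps^{\rho/p}$. The lower bound in (\ref{prod}) follows from the events $\{Q^{1/\rho}>s,\ Z_{(1)}>xa_n/s\}$. For the upper bound, take a grid $0<s_0<\dots<s_l$ and cover the event by
\[
\{Z_{(1)}>xa_n/s_0\}\cup\{Q^{1/\rho}>s_l\}\cup\bigcup_{i=1}^l\{Q^{1/\rho}>s_{i-1},\ Z_{(1)}>xa_n/s_i\}.
\]
Choose the end points so that $(x/s_0)^\tau\ge I(x)$ and $\kappa_ps_l^{\rho/p}\ge I(x)$, which is possible also for $\tau=0$. Letting the mesh tend to zero proves (\ref{prod}).

We now compare the estimation error with such a product. For $0<\eps<1$, put
\[
x_\pm:=e^{\pm\eps}\big\{x\pm\eps(\Pir(0)+1)\big\},
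\]
and take $\eps$ so small that $x_->0$. For $L>1$, let $t:=h_{Lv}$ and $\Omega_n:=\{\sup_{u\le t}|M(u)-1|\le\eps\}$. Then $t\to\infty$, and Proposition \ref{P2}(i) gives $\PP(\Omega_n^c)\le Ce^{-c\eps^2Lv}$ with absolute constants. On $\Omega_n$ we have $t<Z_{(1)}$ and, using (\ref{basic}),
\[
\int_R^t\big|\Fb_n^{1/\rho}-\Fb^{1/\rho}\big|\,du\le\eps\,\Pir(0),\qquad W_1^{1/\rho}\le\Fb_n(t)^{1/\rho}\le2\Fb(t)^{1/\rho}\le\frac{2L}{a_n}.
\]
Since $\Fb_n$ is nonincreasing, we also have
\[
W_1^{1/\rho}(Z_{(1)}-t)\le\int_t^\infty\Fb_n^{1/\rho}du\le\Fb_n(t)^{1/\rho}Z_{(r+1)}+W_r^{1/\rho}Z_{(1)}.
\]
Both $t\Fb(t)^{1/\rho}$ and $\Pir(t)$ tend to zero. So, for large $n$, the error $\mathcal E:=\Pit(R)-\Pir(R)$ satisfies on $\Omega_n$
\begin{equation}\label{sand}
W_1^{1/\rho}Z_{(1)}-\eps(\Pir(0)+1)\le\mathcal E\le W_r^{1/\rho}Z_{(1)}+\frac{2LZ_{(r+1)}}{a_n}+\eps\,\Pir(0).
\end{equation}
Consider the union of $\Omega_n^c$, of $\{2LZ_{(r+1)}>\eps a_n\}$ and of the exceptional event of Proposition \ref{P4}(i). By (\ref{max}), we may choose first $L$ and then $r$ so that its probability is eventually at most $\vartheta_n:=\exp\{-(I(x_+)+1)v\}$. Then (\ref{sand}) and Proposition \ref{P4}(i) give
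\begin{align*}
\PP(\mathcal E>x)&\ge\PP\big((Q_1^-)^{1/\rho}Z_{(1)}>x_+a_n\big)-\vartheta_n,\\
\PP(\mathcal E>x)&\le\PP\big((Q_r^+)^{1/\rho}Z_{(1)}>x_-a_n\big)+\vartheta_n.
\end{align*}
Since $I$ is continuous and nondecreasing, the first limit of the theorem follows from (\ref{prod}) as $\eps\downarrow0$. Finally, (\ref{sand}) shows that $\{\mathcal E<-x\}\subset\Omega_n^c$ for large $n$. As $L$ is arbitrary, the second limit follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

We use the following standard tools from \cite{DZ98}: the theorems of Cram\'er (2.2.3) and G\"artner--Ellis (2.3.6), the contraction principle (4.2.1), the addition of rates for independent exponentially tight sequences (4.2.7), and exponential equivalence (4.2.13). By (\ref{Kar}), $\Pih(R)/\Pir(R)=\Theta(V_n)$, where
\[
V_n:=\Big(\frac{\widehat\gamma}\gamma,\ \Big(\frac{Z_{(k+1)}}R\Big)^{-1/\gamma},\ \widehat p,\ \log\frac{W_k}{\Fb(h_k)}+o(1)\Big)
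\]
and the term $o(1)$ is deterministic. We apply the construction of Proposition \ref{P4} with $v=k$, and compare $V_n$ with $V_n':=(g_n,\,u_n',\,q_n,\,\log Q_k^0)$, where
\[
g_n:=\frac1k\sum_{j\le k}\log\frac{\Hb(Z_{(k+1)})}{\Hb(Z_{(j)})},\quad u_n':=\frac{y(Z_{(k+1)})}k,\quad q_n:=\frac1k\sum_{j\le k}\ind\{U_j\le p\}.
\]
By R\'enyi's representation, $g_n$ is a mean of $k$ iid standard exponential variables and is independent of $u_n'$. The last two coordinates of $V_n'$ depend on disjoint sets of the $U_j$. So the four coordinates are independent.

Let $\Gamma_j$ be the partial sums of iid standard exponential variables. Then $u_n'$ has the law of $(\Gamma_{k+1}/k)/(\Gamma_{n+1}/n)$, and the denominator is exponentially equivalent to $1$ at speed $k$ because $k/n\to0$. By Cram\'er's theorem, the first three coordinates have the rate functions $\chi$, $\chi$ and $\mathcal D$. The function $\Psi$ is finite and differentiable on $\mathbb R$, with $\Psi(0)=\Psi'(0)=0$. By Proposition \ref{P4}(iii) and the G\"artner--Ellis theorem, the fourth coordinate has the rate function $\Psi^*$. All four are exponentially tight in their state spaces. Hence $V_n'$ satisfies the large deviation principle in $\mathcal X$ with the good rate function $\chi(g)+\chi(u)+\mathcal D(q)+\Psi^*(\omega)$, whose only zero is $(1,1,p,0)$.

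We check that $V_n$ and $V_n'$ are exponentially equivalent, measuring the first two coordinates on the logarithmic scale. Fix $0<\eps<1$ and work outside the exceptional event of Proposition \ref{P4}(i). Then $Z_{(k+1)}\ge h_{\sqrt{nk}}\to\infty$, and Potter's bounds give, for large $n$,
\[
|\widehat\gamma-\gamma g_n|\le\eps(1+g_n),\qquad\Big|\log\frac{Z_{(k+1)}}{h_k}+\gamma\log u_n'\Big|\le\eps(1+|\log u_n'|).
\]
Since $\eps$ is arbitrary and $(\log g_n,\log u_n')$ is exponentially tight, this settles the first two coordinates. For the other two, note that $Q_k^-\le Q_k^0\le Q_k^+$, and that both $|\widehat p-q_n|$ and $\log(Q_k^+/Q_k^-)$ are at most
\[
\Delta_n:=\sum_{j\le\ell}\frac{\ind\{|U_j-p|\le\eta_n\}}{\max(k,j-1)}.
\]
For every $\theta>0$, the inequality $e^{\theta s}-1\le se^\theta$, $0\le s\le1$, gives
\[
\log\EE e^{\theta k\Delta_n}\le2\eta_ne^\theta k\{2+\log(\ell/k)\}=o(k).
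\]
Hence $k^{-1}\log\PP(\Delta_n>\eps)\to-\infty$. With Proposition \ref{P4}(i), the equivalence follows.

The map $\Theta:\mathcal X\to\mathbb R\cup\{\infty\}$ is continuous, so the contraction principle gives the large deviation principle. The rate $\mathcal I$ is good and vanishes only at $1$, which yields (\ref{expo}). For $0<q\le1$, we have $\Theta(g,1,q,0)\to+\infty$ as $g\uparrow\beta q/p$. So the infimum of $\mathcal I$ over the open set $(x,\infty)$ is at most $\chi(\beta q/p)+\mathcal D(q)$, which yields (\ref{pole}).\hfill$\Box$

\section{\textbf{Appendix}}\label{sec5}

\noindent The first proposition collects the known inequalities that we need.

\begin{proposition}\label{P1}
(i) Let $S$ be a square integrable c\`adl\`ag martingale with $S_0=0$ and jumps bounded in absolute value by $b$. If $\langle S\rangle_t\le V$ for a constant $V$, then
\[
\PP\Big(\sup_{u\le t}|S_u|>\eps\Big)\le2\exp\Big\{-\frac{\eps^2}{2V+2b\eps}\Big\}.
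\]
In general, $\|S_t\|_q\le C_q\big(\|\langle S\rangle_t\|_{q/2}^{1/2}+b\big)$ for every $q\ge2$.

(ii) For each $n$, let $T$ be a sum of independent centred variables bounded by $b$, with $\EE T^2=\sigma^2$. If $z>0$ and $(1+z)^3b/\sigma\to0$, then $\PP(T>z\sigma)\sim\Phib(z)$.
\end{proposition}

\begin{proof}
For (i), see \citet[Appendix B]{SW86} and \cite{LLP80}. Part (ii) follows from Theorem 1 of \cite{Feller43}.
\end{proof}

\noindent The next result is a moment version of the expansion in \citet[Proposition 5]{C96}. It makes no assumption on the tails.

\begin{proposition}\label{P2}
There are absolute constants $c$ and $C$, and constants $C_q$ depending only on $q\ge2$, such that:

(i) $\PP\big(\sup_{u\le t}|M(u)-1|>\eps\big)\le Ce^{-c\eps^2y(t)}$ for $t\ge0$ and $0<\eps\le1$;

(ii) $\|M(t)\|_q\le C_q$ if $y(t)\ge1$;

(iii) $\|M(t)^{1/\rho}-1+\mathcal L(t)/\rho\|_q\le C_q/y(t)$ if $y(t)\ge1$.
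\end{proposition}

\begin{proof}
Let $E:=\{N(u)\ge y(u)/2\text{ for all }u\le t\}$. The process $N/y$ is a martingale. Doob's inequality for the submartingale $2^{-y(t)N(u)/y(u)}$, $u\le t$, gives
\[
\PP(E^c)\le2^{y(t)/2}\,\EE2^{-N(t)}\le(2/e)^{y(t)/2}\le e^{-y(t)/8}.
\]
Put $\iota(u):=\ind\{N(u-)\ge y(u)/2\}$ and consider on $[0,t]$ the martingales
\[
S_s:=\int_0^s\frac{\iota(u)}{N(u-)}\,d\mathcal M(u),\qquad S_s':=\int_0^s\iota(u)\Big\{\frac1{N(u-)}-\frac1{y(u)}\Big\}d\mathcal M(u).
\]
Their jumps are at most $2/y(t)$ in absolute value, and $\langle S\rangle_t\le2/y(t)$ by (\ref{basic}). For $j\ge2$ we have $0\le-\log(1-1/j)-1/j\le1/(j-1)-1/j$. Taking logarithms in the definition of $\Fb_n$ therefore shows that, on $E$ and for $s\le t$,
\begin{equation}\label{logM}
|\log M(s)+S_s|\le\frac1{N(s)}\le\frac2{y(t)}\quad\text{and}\quad S_s=\mathcal L(s)+S_s'.
\end{equation}

(i) We may assume $\eps y(t)\ge8$, since otherwise the bound holds by the choice of $C$. If $E$ occurs and $\sup_{s\le t}|S_s|\le\eps/4$, then $|\log M|\le\eps/2$ and so $|M-1|\le\eps$ on $[0,t]$. Proposition \ref{P1}(i) now gives the result.

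(ii) Let $a\ge1$. If $ay(t)>n$, then $M(t)\le n/y(t)<a$. Otherwise choose $u\le t$ with $y(u)=ay(t)$. Then $M(t)\le aM(u)$ by (\ref{basic}), and (i) applies at $u$ with $\eps=1$. In both cases $\PP(M(t)>2a)\le Ce^{-ca}$.

(iii) Proposition \ref{P1}(i) gives $\|S_t\|_q\le C_qy(t)^{-1/2}$. The same bound holds for $\mathcal L(t)$, by (\ref{Lb}) and Bernstein's inequality. For $u\le t$, the binomial variable $N(u-)$ satisfies $\|N(u-)-y(u)\|_q\le C_qy(u)^{1/2}$. Hence
\[
\|\langle S'\rangle_t\|_{q/2}\le2\int_0^t\frac{\|N(u-)-y(u)\|_q^2}{y(u)^3}\,d\Lambda(u)\le\frac{C_q}{y(t)^2},
\]
so that $\|S_t'\|_q\le C_q/y(t)$. On $E$, Taylor's formula and (\ref{logM}) give
\[
\Big|M(t)^{1/\rho}-1+\frac{\mathcal L(t)}\rho\Big|\le(1+M(t))\Big(|S_t|+\frac2{y(t)}\Big)^2+|S_t'|+\frac2{y(t)}.
\]
By (ii) and H\"older's inequality, the right-hand side has $L^q$ norm at most $C_q/y(t)$. The left-hand side is bounded in $L^{2q}$, so $E^c$ contributes at most $C_q\PP(E^c)^{1/(2q)}\le C_q/y(t)$.
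\end{proof}

\noindent We now find the tail of $B=\int_{h_1}^\infty\Fb_n(t)^{1/\rho}dt$. As in the lemma of \cite{Breiman65}, a random weight enters through one of its moments. Products like those in the proof appear in the moment formulas of \cite{CHL82} for exactly proportional hazards. Recall that $J(x)=n\Hb(x/w_n)$.

\begin{proposition}\label{P3}
Assume (\ref{RV}), and put $h:=h_1$ and $\Upsilon:=2N(h)(1+M(h))^{1+1/\gamma}$.

(i) Every moment of $\Upsilon$ is bounded in $n$. For large $n$ and all $x\ge b_n$, we have $\PP(B>x\mid\mathcal F_h)\le\Upsilon J(x)$.

(ii) If $x/b_n\to\infty$, then $\PP(B>x)\sim KJ(x)$.
\end{proposition}

\begin{proof}
Write $N:=N(h)$, $M:=M(h)$, $\lambda:=x/b_n$ and $s:=1/(\rho\gamma)=\beta/p$. Given $\mathcal F_h$, the $N$ pairs $(Z_i,\delta_i)$ with $Z_i>h$ are iid with the law of $(Z_1,\delta_1)$ given $Z_1>h$. If $N=0$, then $B=M=0$.

(i) The moment bound follows from Proposition \ref{P2}(ii), since $N$ is binomial with mean $1$. For $N\ge1$ we have $B\le w_nM^{1/\rho}Z_{(1)}$, so Potter's bounds give
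\[
\PP(B>x\mid\mathcal F_h)\le N\,\frac{\Hb(h\vee\lambda hM^{-1/\rho})}{\Hb(h)}\le\Upsilon\,\frac{\Hb(\lambda h)}{\Hb(h)}=\Upsilon J(x).
\]

(ii) Given $Z_1>t$, the pair $(X_1/t,Y_1/t)$ converges in law, as $t\to\infty$, to independent Pareto variables with tails $u^{-1/\gamma_1}$ and $u^{-1/\gamma_2}$. Consequently, given $Z_1>t$,
\begin{equation}\label{marks}
(Z_1/t,\delta_1)\overset{\mathcal D}{\to}(P,\xi),
\end{equation}
where $P$ has tail $u^{-1/\gamma}$, $u\ge1$, and $\xi$ is an independent Bernoulli$(p)$ variable. Let $\xi_1,\xi_2,\dots$ be iid copies of $\xi$. For $j\ge1$, put
\[
c_j:=\prod_{i=2}^j\Big\{1-p+p\Big(1-\frac1i\Big)^s\Big\},\qquad\mathcal W_j:=\lim_{l\to\infty}l^p\prod_{i=j+1}^l\Big(1-\frac{\xi_i}i\Big),
\]
and set $c_0:=1$ and $\mathcal W_0:=0$. For $j\ge1$, the limit exists and is positive almost surely, because $\sum(\xi_i-p)/i$ converges. By independence, the variables under the limit have bounded moments of order $2s$. Hence
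\begin{equation}\label{cW}
c_j\,\EE\mathcal W_j^s=\lim_{l\to\infty}l^\beta c_l=K\quad\text{for all }j\ge1.
\end{equation}

\emph{Step 1: the limit law of $(N,M)$.} Let $(\mathcal N_t)$ be a unit rate Poisson process independent of the $\xi_i$. For fixed $L>1$, write $M=M(h_L)M_L^*$, where
\[
M_L^*:=\ind\{N\ge1\}\,\frac{\Fb(h_L)}{\Fb(h)}\prod_{i=N+1}^{N(h_L)}\Big(1-\frac{\delta_{(i)}}i\Big).
\]
By (\ref{marks}), the points $y(Z_i)$ with $Z_i>h_L$, marked by $\delta_i$, converge in law to a unit rate Poisson process on $(0,L)$ with independent Bernoulli$(p)$ marks. Also $\Fb(h_L)/\Fb(h)\to L^p$. Therefore
\[
(N,M_L^*)\overset{\mathcal D}{\to}\Big(\mathcal N_1,\ \ind\{\mathcal N_1\ge1\}\,L^p\prod_{i=\mathcal N_1+1}^{\mathcal N_L}\Big(1-\frac{\xi_i}i\Big)\Big).
\]
As $L\to\infty$, the right-hand side tends almost surely to $(\mathcal N_1,\mathcal W_{\mathcal N_1})$. By Proposition \ref{P2}(i), $M(h_L)\to1$ in probability as $L\to\infty$, uniformly in $n>L$. Hence $(N,M)$ converges in law to $(\mathcal N_1,\mathcal W_{\mathcal N_1})$.

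\emph{Step 2: a fixed number of exceedances.} On $\{N\ge1\}$ we have $B=b_nM^{1/\rho}S$, where
\[
S:=\int_1^\infty\big\{\Fb_n(hu)/\Fb_n(h)\big\}^{1/\rho}du
\]
depends only on the pairs beyond $h$. We show that, for fixed $j\ge1$ and any sequence $\lambda\to\infty$,
\begin{equation}\label{fixedj}
\PP(S>\lambda\mid N=j)\sim jc_j\,\Hb(\lambda h)/\Hb(h).
\end{equation}
Condition on $N=j$. Let $P_1:=Z_{(1)}/h$, $P_2:=1\vee(Z_{(2)}/h)$ and $Q:=\prod_{i=2}^j(1-\delta_{(i)}/i)\in[1/j,1]$. Then
\[
S\le P_1\quad\text{and}\quad|S-Q^{1/\rho}P_1|\le P_2.
\]
By a union bound, $\{P_1>\lambda,\ P_2>\sqrt\lambda\}$ has probability $o(\Hb(\lambda h)/\Hb(h))$. Up to this error, the probability of $\{S>\lambda\}$ lies between those of the two events $\{Q^{1/\rho}P_1>\lambda\pm\sqrt\lambda,\ P_2\le\sqrt\lambda\}$. By symmetry among the $j$ pairs, for $\lambda>4$ these two probabilities equal
\[
j\,\EE\bigg[\frac{\Hb\big((\lambda\pm\sqrt\lambda)\,h\,Q'^{-1/\rho}\big)}{\Hb(h)}\,\ind\{P_2'\le\sqrt\lambda\}\bigg],
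\]
where $Q'$ and $P_2'$ are formed from $j-1$ iid pairs beyond $h$, which receive the ranks $2,\dots,j$. By (\ref{marks}), $P_2'$ is tight and $\EE Q'^s\to c_j$. Since $Q'\in[1/j,1]$, the uniform convergence theorem for regularly varying functions gives (\ref{fixedj}).

\emph{Step 3: conclusion.} We have $\PP(B>x\mid\mathcal F_h)/J(x)=\varphi_n(N,M)$, where $\varphi_n(0,\cdot):=0$ and
\[
\varphi_n(j,m):=\PP(S>\lambda m^{-1/\rho}\mid N=j)/J(x),\quad j\ge1.
\]
By (\ref{fixedj}), $\varphi_n(j,m_n)\to jc_jm^s$ whenever $m_n\to m>0$. By (i), the variables $\varphi_n(N,M)$ are uniformly integrable. Step 1, the extended continuous mapping theorem and (\ref{cW}) now give
\[
\frac{\PP(B>x)}{J(x)}\to\EE\big[\mathcal N_1\,c_{\mathcal N_1}\mathcal W_{\mathcal N_1}^s\big]=K\,\EE\mathcal N_1=K.\qedhere
\]
\end{proof}

\noindent The last proposition describes the final values of the Kaplan--Meier curve on the exponential scale. Assume (\ref{P}), and let $v\to\infty$ with $v/n\to0$. Given the $Z_i$, the indicators are independent. We may therefore assume that
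\[
\delta_{(j)}=\ind\{U_j\le p(Z_{(j)})\},
\]
where the $U_j$ are iid uniform on $(0,1)$ and independent of the $Z_i$. Put $\eta_n:=\sup\{|p(t)-p|:t\ge h_{\sqrt{nv}}\}$, which tends to zero. Choose integers $\ell=\ell_n$ such that
\[
\ell/v\to\infty,\qquad2\ell\le\sqrt{nv},\qquad\eta_n\log(\ell/v)\to0.
\]
For $1\le j\le\ell$, define
\[
Q_j^\pm:=\Big(\frac\ell v\Big)^p\prod_{i=j+1}^\ell\Big(1-\frac{\ind\{U_i\le p\mp\eta_n\}}i\Big),
\]
and define $Q_j^0$ in the same way with $\eta_n$ replaced by $0$. All these variables are independent of the $Z_i$.

\begin{proposition}\label{P4}
(i) Let $0<\eps<1$. Outside an event $E_n$ with $v^{-1}\log\PP(E_n)\to-\infty$, we have $Z_{(\ell+1)}\ge h_{\sqrt{nv}}$ and
\[
e^{-\eps}Q_j^-\le W_j/\Fb(h_v)\le e^\eps Q_j^+\quad\text{for all }1\le j\le\ell.
\]

(ii) For fixed $r\ge1$ and $w>0$, $\ v^{-1}\log\PP(Q_r^\pm>w)\to-\kappa_pw^{1/p}$.

(iii) If $v$ is an integer, then $v^{-1}\log\EE(Q_v^0)^{\theta v}\to\Psi(\theta)$ for every $\theta\in\mathbb R$.
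\end{proposition}

\begin{proof}
(i) By Chernoff's bound for the binomial law and Proposition \ref{P2}(i), outside an event of probability at most $Ce^{-c\ell}$ we have
\[
\Big|\log\frac{y(Z_{(\ell+1)})}\ell\Big|\le\frac\eps3\quad\text{and}\quad\sup_{u\le h_{\ell/2}}|\log M(u)|\le\frac\eps3.
\]
Then $h_{2\ell}\le Z_{(\ell+1)}\le h_{\ell/2}$, and (\ref{basic}) gives $|\log(W_\ell/\Fb(h_\ell))|\le2\eps/3$. Since $d\Lambda=p(\cdot)\,d\Lambda_H$,
\[
\Big|\log\frac{\Fb(h_\ell)}{\Fb(h_v)}-p\log\frac\ell v\Big|\le\eta_n\log\frac\ell v\to0.
\]
Moreover, $|p(Z_{(i)})-p|\le\eta_n$ for all $i\le\ell$. The assertion now follows from $W_j=W_\ell\prod_{i=j+1}^\ell(1-\delta_{(i)}/i)$.

(ii) and (iii). Let $Q$ stand for $Q_r^\pm$ or $Q_v^0$. In the first case, put $j:=r$, $\alpha:=0$ and $p_n:=p\mp\eta_n$, and let $\theta>0$. In the second, put $j:=v$, $\alpha:=1$ and $p_n:=p$, and let $\theta\in\mathbb R$. By independence,
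\[
\frac1v\log\EE Q^{\theta v}=p\theta\log\frac\ell v+\frac1v\sum_{i=j+1}^\ell\log\Big\{1-p_n+p_n\Big(1-\frac1i\Big)^{\theta v}\Big\}.
\]
Fix $L>1$. In both cases the summands with $i\le Lv$ are uniformly bounded, so their contribution tends to $\int_\alpha^Lf(\theta/u)\,du$. Each remaining summand equals $-p_n\theta v/i+O(v^2/i^2)$. Together they contribute $-p_n\theta\log(\ell/(Lv))+O(1/L)$. Since $(p_n-p)\log(\ell/v)\to0$, we obtain
\[
\frac1v\log\EE Q^{\theta v}\to\Psi_\alpha(\theta):=\lim_{L\to\infty}\Big\{p\theta\log L+\int_\alpha^Lf(\theta/u)\,du\Big\}.
\]
Clearly $\Psi_1=\Psi$, which proves (iii).

For $\alpha=0$, the integral equals $\theta\int_a^\infty f(z)z^{-2}dz$ with $a:=\theta/L$. We have $f(0)=0$, $f'(0)=-p$ and, by (\ref{kappa}), $\int_0^\infty f''(z)\log z\,dz=p\log(\kappa_p/p)$. Two integrations by parts give, as $a\downarrow0$,
\begin{align*}
\int_a^\infty\frac{f(z)}{z^2}\,dz&=\frac{f(a)}a-f'(a)\log a-\int_a^\infty f''(z)\log z\,dz\\
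&=-p+p\log a-p\log(\kappa_p/p)+o(1).
\end{align*}
Hence
\[
\Psi_0(\theta)=p\theta\{\log(p\theta/\kappa_p)-1\},\quad\theta>0.
\]
This function is smooth and strictly convex. The equation $\Psi_0'(\theta)=\log w$ has the root $\theta_w=\kappa_pw^{1/p}/p$, and
\[
\theta_w\log w-\Psi_0(\theta_w)=\kappa_pw^{1/p}.
\]
Markov's inequality for $Q^{\theta_wv}$ gives the upper bound in (ii). For the lower bound we change the measure, as in \cite{PS75}. Take $\theta>\theta_w$. Under the probability with density $Q^{\theta v}/\EE Q^{\theta v}$, Chernoff's bound shows that $\log Q\to\Psi_0'(\theta)>\log w$ in probability. It follows that
\[
\liminf\frac1v\log\PP(Q>w)\ge\Psi_0(\theta)-\theta\Psi_0'(\theta).
\]
Letting $\theta\downarrow\theta_w$ completes the proof.
\end{proof}

\end{document}
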